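# Online Learning in Markov Decision Processes Driven by a Few Hidden Adversarial Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite episodic Markov Decision Processes (MDPs) in which an oblivious adversary picks a new transition kernel and loss function for every episode. The learner sees only its own trajectory and the losses along it. With unrestricted kernels, learning takes exponentially many episodes.

We show that quasi-polynomially many episodes suffice when the kernels are driven by a fixed number of hidden factors. This covers all convex combinations of a fixed number of unknown kernels. It also covers unknown families whose log-probabilities depend on a fixed number of parameters in a bounded analytic way. The factors may change arbitrarily between episodes, and the learner competes with all history-dependent policies. The guarantee is statistical: we do not bound the running time.

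We also show that polynomially many episodes do not suffice, even for convex combinations of two kernels. For analytic families with one parameter, we prove a quasi-polynomial lower bound.

## 1 Introduction

A few conditions outside the learner's control can affect every transition of a system. Wind changes the outcome of each maneuver of a drone, and the level of demand changes each queue in a network. These conditions vary continuously and need not follow a probability law. The learner may observe neither their values nor the way they act. We ask whether their small number is enough to make learning possible.

Consider the following game on a layered state space with horizon $L$.

1. Before play begins, the adversary fixes transition kernels $m_1,\dots,m_T$ and loss functions $\ell_1,\dots,\ell_T$ with values in $[0,1]$.
2. In episode $t$:
   - (a) The learner chooses a policy, which may depend on the states and actions seen during the episode.
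   - (b) The policy runs for $L$ steps from the start state, with transitions drawn from $m_t$.
   - (c) The learner observes its trajectory and the values of $\ell_t$ along it.

The kernel $m_t$ is never revealed. The regret $R_T(\pi)$ is the learner's total loss minus the total loss of a fixed policy $\pi$ on the same kernels and loss functions. We want to know how large $T$ must be before $\mathbb E[R_T(\pi)]\le\epsilon T$ can be guaranteed for every $\pi$.

### 1.1 Related Work

Abbasi-Yadkori et al. [1] study adversarial kernels that are revealed after use. They obtain $O(\sqrt T)$ regret under a mixing condition, and show that the episodic problem is computationally as hard as learning noisy parities. For shortest paths, they also give a regret bound linear in the number of distinct graphs. This suggests measuring an adversary by the variety of its dynamics. We pursue that idea for dynamics that are hidden and range over a continuum.

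For hidden kernels, Tian et al. [2] prove that exponentially many episodes in $L$ are needed. Liu et al. [3] show that $L$ distinct kernels already force this. Wang et al. [4] study the minimax regret for unrestricted kernels. Jin et al. [5] obtain regret that grows with the total distance of the kernels from one fixed kernel. Schlisselberg et al. [6] obtain bounds exponential in the number of layers that the adversary controls. A single hidden factor can make the first quantity linear in $T$ and the second equal to $L$.

The closest work concerns latent MDPs, where each episode's model is drawn independently from a fixed distribution on $K$ unknown models. Kwon et al. [8] give a sample complexity that is polynomial for fixed $K$, and an exponent proportional to $K$ is necessary [7]. Discretizing even one continuous factor makes $K$ a power of $L/\epsilon$, so this route gives an exponential bound.

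Continuous latent factors appear in the hidden-parameter MDPs of Doshi-Velez and Konidaris [9]. Modi et al. [10] learn convex combinations of unknown kernels when the weights are observed. We know of no earlier subexponential guarantee for hidden continuous weights without an identifiability condition, even when the weights are i.i.d.

### 1.2 Our Contributions

Let $n\le|\mathcal X|^2|\mathcal A|$ be the number of possible transitions, where $\mathcal X$ and $\mathcal A$ are the state and action spaces.

First, we identify a sufficient condition for learning: the log-probabilities of the adversary's kernels have polylogarithmic approximate rank (Assumption A1). When the constants in this condition are fixed, average regret $\epsilon$ is achievable after $\exp(\mathrm{polylog}(n/\epsilon))$ episodes. The learner is not told the family of kernels, and no mixing or separation is assumed. The condition holds for both kinds of family named in the abstract. The learner is obtained by minimax duality, and we do not claim that it is computationally efficient.

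Second, we prove two unconditional lower bounds. For convex combinations of two kernels, no regret bound of the form $\mathrm{poly}(n)T^{1-\alpha}$ with $\alpha>0$ is possible. For one-parameter analytic families, $\exp(\Omega(\log^{4/3}(n/\epsilon)))$ episodes can be necessary. Thus the worst-case number of episodes under Assumption A1 is quasi-polynomial, although our upper and lower exponents differ.

**Organization:** Section 3 states the upper bound and outlines its proof. Section 4 proves the lower bounds. Appendix A contains the proofs for Section 3.

## 2 Notations

The state space $\mathcal X$ is a disjoint union of finite layers $\mathcal X_0=\{s\},\mathcal X_1,\dots,\mathcal X_L$, and $\mathcal A$ is finite. An *edge* is a triple $e=(x,a,x')$ with $x,x'$ in consecutive layers. There are $n\ge\max\{L,2\}$ edges. We write $m(e)=m(x'|x,a)$ and $\ell(e)=\ell(x,a)$. For a set $H$ of edges, $m(H)=\prod_{e\in H}m(e)$.

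A *segment* is a sequence of consecutive edges, and a *path* is a nonempty segment that starts at $s$. Unless stated otherwise, sums over paths include all lengths $1,\dots,L$.

Policies may be randomized and history-dependent. Let $\pi(\tau)$ be the product of the action probabilities of $\pi$ along the path $\tau$. A run under $m$ then begins with $\tau$ with probability $\pi(\tau)m(\tau)$. If nonnegative edge weights $w$ have all row sums $\sum_{x'}w(x,a,x')$ in $[\lambda_-,\lambda_+]$, with $\lambda_-\ge 0$, induction gives

$$\lambda_-^j\le\sum_{|\tau|=j}\pi(\tau)w(\tau)\le\lambda_+^j. \tag{1}$$

A *continuation* of a deterministic policy at $x$ is the rule it follows after some path ending at $x$. Its only continuation at $s$ is the policy itself. Its *width* is the largest number of distinct continuations at one state.

An *environment* $M$ is a distribution over pairs $(m,\ell)$. For a path $\tau$ with last edge $e$, put

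$$M(\tau)=\mathbb E_M[m(\tau)],\qquad M^g(\tau)=\mathbb E_M[m(\tau)(1-\ell(e))].$$

The *gain* $G_M(\pi)=\sum_\tau\pi(\tau)M^g(\tau)$ is $L$ minus the expected loss. Logarithms are natural, and $[k]=\{1,\dots,k\}$.

## 3 Online MDP Problems with Hidden Factors

The losses are unrestricted. The set of kernels played by the adversary must satisfy the following condition, with integer constants $b\ge0$ and $c\ge1$.

**Assumption A1 (Low Logarithmic Rank).** For every $\sigma\in(0,1/3]$, the kernels can be split into at most $c$ classes. Each class has a set of *rare* edges, a dimension $r\le c\log^b(1/\sigma)$, and vectors $v_e,w_m\in[-c/\sigma,c/\sigma]^r$, such that every kernel $m$ in the class satisfies

$$m(e)\le\sigma\ \text{ if $e$ is rare},\qquad |\log m(e)-\langle v_e,w_m\rangle|\le\sigma\ \text{ otherwise}.$$

The learner knows $b$ and $c$, but not the classes, the rare edges or the vectors.

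**Theorem 1.** *Let $p=(b+1)^2(b+2)$. For every $T$ and $\epsilon\in(0,1/2]$ there is a learner such that, for every oblivious adversary whose kernels satisfy Assumption A1 and every policy $\pi$,*

$$\mathbb E[R_T(\pi)]\le\epsilon T+\exp\big(C\log^p(n/\epsilon)\big)\sqrt T.$$

*The constant $C$ depends only on $b$ and $c$. In particular, the average regret is at most $2\epsilon$ when $T\ge\exp(2C\log^p(n/\epsilon))$.*

**Corollary 2.** *Theorem 1 applies when all kernels belong to one unknown family of either of the following forms.*

*(a) The convex hull of $d$ arbitrary kernels. Here $b=2d$, and $c$ depends only on $d$.*

*(b) A family $m_\theta(e)=m_0(e)\exp f_e(\theta)$ with $\theta\in[-1,1]^d$. Each real function $f_e$ must extend analytically, with $|f_e|\le H$, to all complex points within sup-distance $2\lambda>0$ of the cube. Here $b=d$, and $c$ depends only on $d,H,\lambda$.*

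Part (b) includes softmax models $m_\theta(x'|x,a)\propto m_0(x'|x,a)\exp\langle v_{x,a,x'},\theta\rangle$ with unknown feature vectors of bounded norm.

**Remark 3.** *Suppose the pairs $(m_t,\ell_t)$ are i.i.d., with kernels in one of these families. For $T$ as in Theorem 1, the policy used in a uniformly random episode is $2\epsilon$-optimal in expectation. Hence these hidden-parameter MDPs have quasi-polynomial sample complexity for fixed constants. For a fixed finite number of i.i.d. models, the polynomial bound of [8] is better than ours.*

### 3.1 Proof Sketch

By minimax duality, it suffices to handle an adversary that draws its whole sequence from a known prior. Figure 1 gives the algorithm for that case. We analyze it by comparing regret with information gained, following Russo and Van Roy [11] and Bubeck et al. [12]. As in Liu et al. [13], the information concerns both a comparison policy and the fixed structure of the environment. Exploring by switching policies at a few layers is an idea of Kwon et al. [8].

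```
Input: a prior on the adversary's sequences, and parameters η, D.
for t := 1, ..., T do
    Let μ be the posterior law of the comparison policy.
    With probability 1 − η, draw a policy from μ and follow it.
    Otherwise follow the spliced policy ψ(μ):
        Draw uniformly a subset of {1, ..., L−1} of size less than D.
        At the start, and at each selected layer, draw a fresh policy
        from μ and follow a uniformly chosen continuation of it
        at the current state.
    Replace each observed loss by a random bit with that mean.
    Update the posterior.
end for
```
Figure 1: Posterior sampling with splicing.

The main task is to show that two environments that look alike under $\psi(\mu)$ give similar gains to a typical policy from $\mu$. In [8], the number of splices grows with the number of latent models, which is unbounded here. We replace that count by an additive structure.

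Under Assumption A1, the likelihood of a segment, as a function of the kernel, is nearly determined by a short integer vector. These vectors add under concatenation and take only quasi-polynomially many values.

We scan a path and try to replace long stretches of it by segments that exploration has tested. Each stretch that cannot be replaced gives two alternative routes. With $k$ such stretches we get $2^k$ tested paths. For a polylogarithmic $k$, two of these paths have the same integer vector. The Cauchy–Schwarz inequality then shows that one of the $k$ replacements was harmless after all. So every path needs only polylogarithmically many splices.

## 4 Hardness Results

Both lower bounds hide a key in $\mathcal A^J$. Fix $J$ layers, and say that a path of length $L$ *spells* the sequence of actions it takes in those layers. Losses are zero except at the last step, where they are $0$ or $1$.

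**Lemma 4.** *Let $M_0$ be an environment whose final loss is an independent fair bit. Suppose that for each key $\kappa\in\mathcal A^J$ there is an environment $M_\kappa$ such that:*

*(i) for each path $\tau$ of length $L$ that does not spell $\kappa$, and each $j\in\{0,1\}$,*
$$\mathbb E_{M_\kappa}[m(\tau)\,\mathbb I\{\text{the final loss on $\tau$ is }j\}]=M_0(\tau)/2;$$

*(ii) the policy that plays $\kappa$ has expected loss at most $1/2-2\epsilon$.*

*Then for $T\le2\epsilon|\mathcal A|^J$, every learner has expected regret at least $\epsilon T$ on some sequence from the support of some $M_\kappa$.*

*Proof.* Draw the episodes independently from $M_0$. The learner spells at most $T$ keys, so some $\kappa$ is spelled with probability at most $2\epsilon$. By (i), histories that avoid $\kappa$ have the same probabilities under $M_\kappa$. Each episode under $M_\kappa$ therefore has expected loss at least $(1-2\epsilon)/2$. Compare with (ii), and fix a sequence that attains at least the average regret. □

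### 4.1 Convex Combinations of Two Kernels

**Theorem 5.** *For every $J$ there are $\epsilon_J,C_J>0$ with the following property. For every action space there is a state space with $n\le C_J|\mathcal A|^3$ on which, for each $T\le\epsilon_J|\mathcal A|^J$, every learner has expected regret at least $\epsilon_JT$ on some sequence of convex combinations of two fixed kernels.*

Taking $J>3C/\alpha$ and $|\mathcal A|\to\infty$ rules out regret $O(n^CT^{1-\alpha})$.

*Proof.* Let $\theta$ be uniform on $[0,1]$. Define $D_J=0$, $k_i=2D_i+2$ and $D_{i-1}=D_i+k_i$, so that $D_i=\sum_{l>i}k_l$. Put

$$q_j(\theta)=\frac{\theta+j}{j+2},\qquad Q_i=q_1\cdots q_{k_i},\qquad \omega_i=Q_1\cdots Q_{i-1}.$$

Let $O_i$ be a polynomial of degree $D_i+1$ that is orthogonal, with weight $\omega_i$, to all polynomials of degree at most $D_i$. Set $P_i=Q_i+\gamma O_i$ for a small $\gamma>0$.

The roots of $Q_i$ are real and simple. Hence $P_i=p_{i,1}\cdots p_{i,k_i}$ with affine factors that tend to $q_1,\dots,q_{k_i}$ as $\gamma\to0$. Rescale the factors, keeping their product, so that

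$$\int\omega_i\,p_{i,1}\cdots p_{i,j}=\int\omega_i\,q_1\cdots q_j\qquad(j\le k_i). \tag{2}$$

This is possible because the case $j=k_i$ holds by orthogonality. The scaling constants tend to $1$, so for small $\gamma$ all factors take values in $(0,1)$ on $[0,1]$.

The MDP has $J$ stages. At the start of stage $i$, each action leads to its own corridor of $k_i$ steps. The learner survives step $j$ with probability $p_{i,j}(\theta)$ in the corridor of $\kappa_i$, and with probability $q_j(\theta)$ in the others. Otherwise it moves to a dead track for the rest of the episode. The corridors merge at the end of the stage, and actions have no effect elsewhere. The kernel is affine in $\theta$, so it is a convex combination of the kernels at $0$ and $1$. Each layer has at most $|\mathcal A|+1$ states.

The probability of surviving to a given point of stage $i$ is the integral of $R_1\cdots R_{i-1}$ times an initial product of the factors of $R_i$, where $R_l\in\{P_l,Q_l\}$. Replace $R_1,\dots,R_{i-1}$ by $Q_1,\dots,Q_{i-1}$, in this order. No replacement changes the integral, since the factors after $R_l$ have total degree at most $D_l$. Then apply (2). It follows that all path probabilities equal those of the environment $M_0$ in which every corridor uses the $q_j$.

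The $2^J$ products whose $i$th factor is $O_i$ or $Q_i$ have distinct degrees, because $\deg Q_i-\deg O_i>D_i$. They span the same space as the products $R_1\cdots R_J$, which are therefore linearly independent. So there is a polynomial $y$, with $|y|\le1$ on $[0,1]$, that is orthogonal to all these products except $P_1\cdots P_J$ and satisfies $\int yP_1\cdots P_J=4\epsilon_J>0$.

Let the final loss be a bit with mean $(1-y(\theta))/2$ for survivors, and a fair bit on the dead track. Lemma 4 applies. □

### 4.2 One Analytic Factor

The next construction combines the two-state parity graph of [1] with moment matching for mixtures of product distributions, in the spirit of [14, 15].

**Theorem 6.** *There are a constant $\alpha>0$ and pairs $(n,\epsilon)$ with $n/\epsilon\to\infty$ for which the following holds. For each $T\le\exp(\alpha\log^{4/3}(n/\epsilon))$, every learner has expected regret at least $\epsilon T$ on some sequence whose kernels satisfy Corollary 2(b) with $d=H=1$ and $\lambda=1/2$.*

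*Proof.* Draw $j\sim\mathrm{Bin}(J,1/2)$. Independently draw $l\in[J+1]$, with $\mathbb P(l=i)=2^{-i}$ for $i\le J$. For $i\in[J]$, let $r_i$ be $j/J$, $-j/J$ or $0$ according as $i<l$, $i=l$ or $i>l$. Put $y=(-1)^{J-j}\mathbb I\{l=J+1\}$ and $r_I=\prod_{i\in I}r_i$.

Since $\mathbb P(l>i)=\mathbb P(l=i)$ for $i=\max I$, we have $\mathbb E[r_I]=0$ for every nonempty $I$. Also,

$$\mathbb E[yr_I]=4^{-J}\sum_{j=0}^J\binom Jj(-1)^{J-j}(j/J)^{|I|}.$$

This finite difference is zero for $I\ne[J]$, and equals $a=4^{-J}J!/J^J$ for $I=[J]$.

Identify the pairs $(j,l)$ with $q+1=(J+1)^2$ equally spaced points $\theta\in[-1,1]$, including the endpoints. Extend each $r_i$ by Lagrange interpolation. For complex $|z|\le2$,

$$|r_i(z)|\le\sum_{v=0}^q\frac{(3q/2)^q}{v!\,(q-v)!}=\frac{(3q)^q}{q!}\le9^q.$$

Put $\gamma=9^{-q}/2$. Layers $1,\dots,J$ have states $\pm1$, and the start state counts as $+1$. Step $i$ multiplies the state by a random sign. The sign has mean $\gamma r_i(\theta)$ if the action is $\kappa_i$, and mean zero otherwise. The functions $\log(1\pm\gamma r_i)$ are analytic and bounded by $1$ on $|z|\le2$, as required.

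A last step from state $x$ has a binary loss with mean $(1-xy)/2$. The moment identities give (i) of Lemma 4, with fair signs in $M_0$. They give (ii) with $\epsilon=\gamma^Ja/4=\exp(-\Theta(J^3))$. Take $|\mathcal A|=\lceil1/\epsilon\rceil$. Then $\log(n/\epsilon)=\Theta(J^3)$ and $2\epsilon|\mathcal A|^J=\exp(\Theta(J^4))$. □

It remains open to find the correct exponent in Theorem 1, and to decide whether its guarantee can be achieved in quasi-polynomial time.

## A Proofs of Section 3

In Sections A.1–A.4, implicit constants depend only on $b$ and $c$, and all environments have finite support.

### A.1 Coding Likelihoods by Integer Vectors

A *code* is a map $u$ from edges to integer vectors whose first $c$ coordinates lie in $\{0,1\}$. For $S\in[c]$, let $F_S$ be the set of edges whose $S$th coordinate is $1$. Write $u(H)=\sum_{e\in H}u(e)$.

A kernel $m$ *$\sigma$-fits* $u$ if it can be assigned a class $S\in[c]$ such that:

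- $m(e)\le\sigma$ for all $e\in F_S$ (we call these edges *rare for $m$*);
- $m(H\setminus F_S)\le e^\sigma m(H'\setminus F_S)$ whenever $H,H'$ have at most $L$ edges each and $u(H)=u(H')$.

Put $N(\sigma)=\exp(C_0\log^{b+1}(n/\sigma))$ for a sufficiently large constant $C_0$.

**Lemma 7.** *For each $\sigma\le1/3$ there is a list of at most $N(\sigma)^n$ codes, each taking at most $N(\sigma)$ values on sets of at most $L$ edges, with the following property. For any set of kernels satisfying Assumption A1, some code in the list is $\sigma$-fitted by all of them.*

*Proof.* Apply Assumption A1 with $\sigma'=\sigma/(4L)$. In each class, round the coordinates of $v_e$ to multiples of $\sigma'^2/(cr)$, and set $v_e=0$ on rare edges. The error in $\log m(e)$ on the other edges is now at most $2\sigma'$.

Let $u(e)$ list the $c$ indicators of rarity, followed by the integer multiples from all classes. If $u(H)=u(H')$, the two log-products differ by at most $4L\sigma'=\sigma$.

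The vectors $u(e)$ have $O(\log^b(n/\sigma))$ coordinates, each of size $(n/\sigma)^{O(1)}$. Take the list of all codes within these bounds. □

Call an environment *$\sigma$-coded* if all its kernels $\sigma$-fit one code from this list.

**Lemma 8.** *Let $\sigma\le1/(2n^2)$, and let $M$ be $\sigma$-coded by $u$.*

*(a) For every kernel $m$ of $M$ and every policy $\pi$,*
$$\sum_\tau\pi(\tau)\max_{\text{paths }\rho:\,u(\rho)=u(\tau)}|m(\rho)-m(\tau)|\le6n^3\sigma.$$

*(b) Let $m^*(\tau)$ be the maximum of $m(\tau)$ over the kernels of $M$. Then $\sum_\tau\pi(\tau)m^*(\tau)\le3nN(\sigma)$ for every $\pi$.*

*(c) Some deterministic policy, whose action depends only on the current state and the value of $u$ on the path so far, has gain within $12n^3\sigma$ of optimal.*

*Proof.* Let $m^-$ and $m^+$ be obtained from $m$ by giving its rare edges weight $0$ and $\sigma$, respectively. Paths with the same value of $u$ have equally many rare edges. Hence $u(\rho)=u(\tau)$ implies

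$$e^{-\sigma}m^-(\tau)\le m(\rho)\le e^\sigma m^+(\tau).$$

The row sums of $m^\pm$ lie in $[1-n\sigma,1+n\sigma]$. By (1), each length contributes at most $e^\sigma(1+n\sigma)^L-e^{-\sigma}(1-n\sigma)^L\le6n^2\sigma$ to the sum in (a).

For (b), fix a value of $u$. Choose $(m,\rho)$ maximizing $m(\rho)$ among the paths with that value. Every such path $\tau$ has $m^*(\tau)\le m(\rho)\le e^\sigma m^+(\tau)$. By (1), these paths contribute at most $3n$.

For (c), fix one path for each attainable pair of a last edge and a value of $u$. Let $F(\tau)$ be the value of $M^g$ on the fixed path that matches $\tau$. By (a), $\sum_\tau\pi(\tau)F(\tau)$ is within $6n^3\sigma$ of $G_M(\pi)$ for every $\pi$. This sum is maximized by the backward recursion

$$V(\tau)=\max_a\sum_{x'}\big(F(\tau e)+V(\tau e)\big),\qquad e=(x,a,x'),$$

where $x$ is the end of $\tau$ and $V=0$ at length $L$. By induction, $V(\tau)$ and a maximizing action depend only on $x$ and $u(\tau)$. □

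We now fix the parameters, each in terms of earlier ones:

$$\eta=\frac{\epsilon}{46n^2},\quad \sigma_0=\frac1{2n^2},\quad K=3nN(\sigma_0),\quad \beta=\frac{\eta}{n^2K},\quad \delta=\Big(\frac{\beta\eta^2}{15}\Big)^2,$$

$$\sigma_1=\frac{\delta\eta}{n^3},\quad N=N(\sigma_1),\quad W=\frac{n^4N^2}{\eta},\quad \sigma_2=\frac{\sigma_1}{nW^{16\cdot4^c}},$$

$$h=\lfloor2\log N(\sigma_2)\rfloor+1,\quad k=8\cdot4^ch,\quad D=2k,\quad \Gamma=\frac{24n^2W^D}{\delta}.$$

These choices give

$$W^D(n\sigma_2)^h=\sigma_1^h\le\sigma_1. \tag{3}$$

Put $\Lambda=\log(n/\epsilon)$. Then $\log(1/\sigma_1)=O(\Lambda^{b+1})$. Both $\log W$ and $\log(1/\sigma_2)$ are $O(\Lambda^{(b+1)^2})$, and $D=O(\Lambda^{(b+1)^3})$. Thus $\log\Gamma=O(\Lambda^p)$.

An environment is *admissible* if it is $\sigma_i$-coded for each $i=0,1,2$. For such an environment, fix a class for each kernel in the $\sigma_2$-code, and define

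$$M^r(\rho)=\mathbb E_M\big[m(\rho)\,\mathbb I\{\rho\text{ has at least $h$ edges rare for }m\}\big].$$

### A.2 A Collision Lemma

**Lemma 9.** *Let $M$ be admissible. For $i\in[k]$, let $P_i,Q_i$ be segments with common endpoints, such that $P_1\cdots P_k$ is a path. For $I\subseteq[k]$, let $\rho_I$ be the path that uses $Q_i$ for $i\in I$ and $P_i$ otherwise. Suppose that for some $B>0$,*

$$|M(\rho_I)-B|+M^r(\rho_I)\le\delta B\qquad\text{for all }I.$$

*Then $\mathbb E_M|m(\rho_\emptyset)-m(\rho_{\{i\}})|\le7\sqrt\delta\,B$ for some $i$.*

*Proof.* Let $u$ be the $\sigma_2$-code. The *pattern* of $i$ records, for each class $S$, whether $P_i$ meets $F_S$ and whether $Q_i$ does. There are at most $4^c$ patterns, so some $8h$ indices share one.

Arrange these indices in $4h$ pairs, and consider the $2^{4h}$ sets that contain one index from each pair. More than an $e^{-h/2}$ fraction of these sets share a value of $u(\rho_I)$. By Hoeffding's inequality, at most an $e^{-h/2}$ fraction differ from a given set in fewer than $h$ pairs. So two sets with the same value differ in at least $h$ pairs.

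Remove their common elements. By additivity of $u$, we obtain disjoint sets $I,J$ with

$$|I|,|J|\ge h,\qquad u(\rho_I)=u(\rho_J).$$

Let $U=I\cup J$, and consider a kernel $m$ of class $S$. If the common pattern says that $P_i$ or $Q_i$ meets $F_S$, then $\rho_I$ has at least $h$ edges rare for $m$. Otherwise, the parts of $\rho_I$ and $\rho_J$ indexed by $U$ have no rare edges and have equal values of $u$. The remaining parts coincide, so $m(\rho_J)\ge e^{-\sigma_2}m(\rho_I)$.

Write $f_I=\sqrt{m(\rho_I)}$, and similarly for other sets. Since $\sigma_2\le\delta$,

$$\mathbb E[f_If_J]\ge e^{-\sigma_2/2}\big(M(\rho_I)-M^r(\rho_I)\big)\ge(1-2\delta)B.$$

Fix $i\in U$. Likelihoods are products over segments, so

$$f_If_J=f_\emptyset f_U=f_{\{i\}}f_{U\setminus\{i\}}.$$

Each $f$ has second moment at most $(1+\delta)B$. Therefore $\mathbb E(f_\emptyset-f_U)^2$ and $\mathbb E(f_{\{i\}}-f_{U\setminus\{i\}})^2$ are both at most $6\delta B$. Finally,

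$$f_\emptyset^2-f_{\{i\}}^2=f_\emptyset(f_\emptyset-f_U)-f_{\{i\}}(f_{\{i\}}-f_{U\setminus\{i\}}).$$

By Cauchy–Schwarz, the expected absolute value is at most $2\sqrt{6\delta(1+\delta)}\,B\le7\sqrt\delta\,B$. □

### A.3 Splicing Detects Differences in Gain

Let $\mu$ be a distribution over deterministic policies of width at most $N$, and let $\psi=\psi(\mu)$ be as in Figure 1. Let $\Delta(M,M')$ be the total variation distance between the laws of the trajectory and loss bits when $\psi$ is run in $M$ and in $M'$.

**Lemma 10.** *Fix an admissible $M'$. Let $(M,\pi)$ have any finitely supported joint law in which $M$ is admissible and $\pi$ has law $\mu$. Then*

$$\mathbb E[G_M(\pi)-G_{M'}(\pi)]\le44n^2\eta+\Gamma\,\mathbb E[\Delta(M,M')].$$

*Proof.* **Step 1: Coverage.** For a segment $Y$, let $\dot\pi(Y)$ be the fraction of the continuations of $\pi$ at its first state that take the actions of $Y$. Let $\dot\mu(Y)=\mathbb E_{\pi\sim\mu}\dot\pi(Y)$. There are at most $n^D$ possible sets of splice layers. Hence, if a path $\rho$ is split into $j\le D$ segments $Y_1,\dots,Y_j$, then

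$$\pi(\rho)\le N^j\prod_i\dot\pi(Y_i),\qquad \psi(\rho)\ge n^{-D}\prod_i\dot\mu(Y_i). \tag{4}$$

Let $u'$ be the $\sigma_1$-code of $M'$. The *label* of a segment consists of its first edge, its last edge and its value under $u'$. There are at most $n^2N$ labels. Define $\dot\pi(z)$ and $\dot\mu(z)$ by summing over the segments with label $z$.

Call $\pi$ *covered* if $\dot\pi(z)\le(n^2N/\eta)\dot\mu(z)$ for every $z$. By Markov's inequality and a union bound, $\pi$ is covered with probability at least $1-\eta$. Uncovered policies contribute at most $n\eta$ to the expected difference in gain. For the rest of the proof, fix $M$ and a covered $\pi$.

**Step 2: Hybrids.** We will choose one representative segment $Y_z$ for each label $z$. A *hybrid* of a path $\tau$ is obtained by splitting $\tau$ into at most $D$ segments and replacing each by the representative of its label. A hybrid is a path with the same last edge and the same value of $u'$ as $\tau$. Define

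$$\mathrm{err}(\rho)=|M(\rho)-M'(\rho)|+|M^g(\rho)-M'^g(\rho)|+M^r(\rho).$$

Under any policy, a given set of $h$ rare edges is traversed with probability at most $\sigma_2^h$. Summing over lengths gives

$$\sum_\rho\psi(\rho)\,\mathrm{err}(\rho)\le4n\Delta(M,M')+n(n\sigma_2)^h. \tag{5}$$

Draw the representatives independently, with $\mathbb P(Y_z=Y)=\dot\mu(Y)/\dot\mu(z)$ for segments $Y$ of label $z$. Choose arbitrarily if $\dot\mu(z)=0$.

Fix a path length and a split. By (4) and coverage, the paths with label sequence $z_1,\dots,z_j$ have total $\pi$-weight at most $(n^2N^2/\eta)^D\prod_i\dot\mu(z_i)$. These labels are distinct, because they lie in different layers. So (4) also gives

$$\prod_i\dot\mu(z_i)\cdot\mathbb E\big[\mathrm{err}(Y_{z_1}\cdots Y_{z_j})\big]\le n^D\sum_{\rho\text{ with labels }z_1,\dots,z_j}\psi(\rho)\,\mathrm{err}(\rho).$$

Sum over label sequences, lengths and the at most $n^D$ splits. It follows that some choice of representatives satisfies

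$$\sum_\tau\pi(\tau)\max_{\rho\text{ hybrid of }\tau}\mathrm{err}(\rho)\le W^D\sum_\rho\psi(\rho)\,\mathrm{err}(\rho).$$

Fix this choice, and put

$$\xi(\tau)=\max_{\rho\text{ hybrid of }\tau}\Big(|M(\rho)-M'(\tau)|+|M^g(\rho)-M'^g(\tau)|+M^r(\rho)\Big).$$

By Lemma 8(a), replacing $M'(\rho),M'^g(\rho)$ by $M'(\tau),M'^g(\tau)$ costs at most $12n^3\sigma_1$ in total. Together with (3) and (5), this gives

$$\Xi:=\sum_\tau\pi(\tau)\xi(\tau)\le13\delta\eta+4nW^D\Delta(M,M'). \tag{6}$$

**Step 3: One hybrid serves almost all relevant kernels.** Call a path $\tau$ *accurate* if $\xi(\tau)<\delta M'(\tau)$. Let $\tau=e_1\cdots e_j$ be a path whose nonempty proper prefixes are all accurate. Let $\Omega_0(\tau)$ be the set of outcomes $(m,\ell)$ of $M$ with $m(\tau')\ge\eta M'(\tau')$ for all these prefixes $\tau'$.

We claim that there are a hybrid $\rho$ of $\tau$ and a set $\Omega\subseteq\Omega_0(\tau)$ such that

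$$\mathbb P_M(\Omega_0(\tau)\setminus\Omega)\le n^2\beta,\qquad m(\rho)\ge(1-\eta)^Lm(\tau)\ \text{ on }\Omega. \tag{7}$$

For $0\le v<q<j$, let $Y_{v,q}$ be the representative of the label of $e_{v+1}\cdots e_q$, and let $Y_{v,v}$ be empty. A single edge is its own representative. Define the event

$$\mathcal B_{v,q}=\{m(Y_{v,q})<(1-\eta)\,m(Y_{v,q-1}e_q)\}.$$

Start with $\Omega=\Omega_0(\tau)$. As long as some $\Omega\cap\mathcal B_{v,q}$ is nonempty and has probability at most $\beta$, remove it from $\Omega$. Each pair $(v,q)$ is used at most once, which proves the first part of (7). At the end, each such intersection is either empty or has probability greater than $\beta$.

Now set $v=0$ and scan $q=1,\dots,j-1$. Whenever $\Omega\cap\mathcal B_{v,q}$ is nonempty, record the next pair

$$(P_i,Q_i)=(Y_{v,q-1}e_q,\ Y_{v,q})$$

and reset $v$ to $q$. If $i$ pairs have been recorded after step $q$, then on $\Omega$,

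$$m(P_1\cdots P_iY_{v,q})\ge(1-\eta)^q\,m(e_1\cdots e_q). \tag{8}$$

Indeed, appending $e_q$ multiplies both likelihoods by $m(e_q)$. If no pair is recorded, replacing $Y_{v,q-1}e_q$ by $Y_{v,q}$ loses at most a factor $1-\eta$.

Suppose a $k$th pair is recorded at step $q$. The paths $\rho_I$ of Lemma 9 consist of at most $2k=D$ representatives. They are hybrids of the accurate prefix $\tau'=e_1\cdots e_q$, so that lemma applies with $B=M'(\tau')>0$.

On the other hand, (8) and the definition of $\Omega_0(\tau)$ give $m(\rho_\emptyset)\ge\eta B/2$ on $\Omega$. For every $i$, we have $m(Q_i)<(1-\eta)m(P_i)$ on a subset of $\Omega$ of probability greater than $\beta$. Hence, for every $i$,

$$\mathbb E_M|m(\rho_\emptyset)-m(\rho_{\{i\}})|\ge\beta\eta^2B/2>7\sqrt\delta\,B.$$

This contradicts Lemma 9. So fewer than $k$ pairs are recorded, and $\rho=P_1\cdots P_iY_{v,j-1}e_j$ is a hybrid of $\tau$. By (8), it satisfies (7).

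**Step 4: Comparing gains.** Note that $(1-\eta)^{-L}\le1+2n\eta\le2$. For the paths considered in Step 3, (7) implies

$$\mathbb E_M\big[m(\tau)(1-\ell(e_j))\,\mathbb I_{\Omega_0(\tau)}\big]\le(1+2n\eta)\big(M'^g(\tau)+\xi(\tau)\big)+n^2\beta m^*(\tau), \tag{9}$$

$$\mathbb E_M\big[m(\tau)\,\mathbb I_{\Omega_0(\tau)}\big]\le2\big(M'(\tau)+\xi(\tau)\big)+n^2\beta m^*(\tau). \tag{10}$$

Lemma 8(b), applied with $\sigma_0$, gives $n^2\beta\sum_\tau\pi(\tau)m^*(\tau)\le\eta$.

Run $\pi$ in $M$. Say that the run *fails* at the first prefix $\tau$ that has $m(\tau)<\eta M'(\tau)$ or is inaccurate. The first kind of failure has probability at most $\eta\sum_\tau\pi(\tau)M'(\tau)\le n\eta$. An inaccurate path has $M'(\tau)\le\xi(\tau)/\delta$. So by (10), the second kind has probability at most $4\Xi/\delta+\eta$.

A failing run has gain at most $n$, and (9) bounds the gain from all other runs. Therefore

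$$G_M(\pi)\le(1+2n\eta)G_{M'}(\pi)+2\Xi+\eta+n\big(n\eta+\eta+4\Xi/\delta\big)\le G_{M'}(\pi)+4n^2\eta+6n\Xi/\delta.$$

By (6), the difference in gain is at most $43n^2\eta+\Gamma\Delta(M,M')$. Average over $(M,\pi)$ and add the contribution of the uncovered policies. □

### A.4 Proof of Theorem 1

**Reduction to a prior.** Consider learners that replace observed losses by random bits, as in Figure 1. Up to this rounding, there are finitely many deterministic learners for $T$ episodes. Let the payoff be the expected regret against the best policy for the adversary's sequence.

Payoffs are bounded, and the learner has finitely many pure strategies. So, by the minimax theorem, the optimal worst-case payoff of a randomized learner is the supremum of the Bayes payoffs over finitely supported priors. Fix such a prior on sequences satisfying Assumption A1.

**The comparison policy.** To each sequence attach codes at scales $\sigma_0,\sigma_1,\sigma_2$, using Lemma 7. Apply Lemma 8(c) at scale $\sigma_1$ to the uniform distribution on its pairs $(m_t,\ell_t)$. This gives a comparison policy of width at most $N$ whose average gain is within $12n^3\sigma_1\le n^2\eta$ of optimal.

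Let $\phi$ consist of the three codes and this policy, which we denote by $\pi_\phi$. Given the codes, there are at most $n^{nN}$ possible policies. Thus the entropy of $\phi$ is at most

$$\mathcal H=3n\log N(\sigma_2)+nN\log n.$$

**One episode.** Condition on the history before episode $t$. Let $M_\phi$ be the conditional law of $(m_t,\ell_t)$ given also $\phi$. It is admissible, because $\phi$ fixes all three codes.

Let $\phi,\phi'$ be independent draws from the posterior. The comparison policy has expected gain $\mathbb E\,G_{M_\phi}(\pi_\phi)$. The learner of Figure 1 has expected gain at least $\mathbb E\,G_{M_{\phi'}}(\pi_\phi)-n\eta$. Apply Lemma 10 for each value of $\phi'$. The expected regret to $\pi_\phi$ in this episode is at most

$$45n^2\eta+\Gamma\,\mathbb E\,\Delta(M_\phi,M_{\phi'}).$$

Let $I_t$ be the mutual information, given the history, between $\phi$ and the observation from a run of $\psi(\mu)$. Compare both observation laws with their posterior average. The triangle, Pinsker and Jensen inequalities give

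$$\mathbb E\,\Delta(M_\phi,M_{\phi'})\le\sqrt{2I_t}.$$

**Summing over episodes.** The learner runs $\psi(\mu)$ with probability $\eta$. By the chain rule for mutual information, $\eta\sum_t\mathbb E[I_t]\le\mathcal H$. Cauchy–Schwarz then bounds the Bayes regret by

$$46n^2\eta T+\Gamma\sqrt{2T\mathcal H/\eta}\le\epsilon T+\exp(O(\Lambda^p))\sqrt T.$$

The bound does not depend on the prior, which proves the theorem. □

### A.5 Proof of Corollary 2

Suppose $f$ is analytic with $|f|\le H'$ on the polydisc $|z_1|,\dots,|z_d|\le2$. By Cauchy's estimate, its coefficient of $z^\nu$ is at most $H'2^{-|\nu|}$ in absolute value. Keeping only the monomials of degree less than $q$ in each variable gives error at most $H'd\,2^{d-q}$ on $[-1,1]^d$.

If $H'=O(\log(1/\sigma))$, then $O(\log^d(1/\sigma))$ monomials give error $\sigma/2$. The coefficients serve as $v_e$, and the values of the monomials serve as $w_m$. To combine several boxes of parameters, give each box its own block of coordinates. Set $w_m$ to zero outside the block of one box containing its parameter.

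**(a)** Write $m=\sum_i\theta_im^{(i)}$. The class of $m$ is the set $S=\{i:\theta_i\ge\sigma/(2d)\}$, so there are at most $2^d$ classes. An edge is rare for $S$ if $m^{(i)}(e)\le\sigma/2$ for all $i\in S$. Rare edges have $m(e)\le\sigma$, and the others have $m(e)\ge\sigma^2/(4d)$.

Raise every weight to at least $\theta_{\min}=\sigma^3/(8d^2)$, without renormalizing. On edges that are not rare, this changes $\log m(e)$ by at most $\sigma/2$. Cover $[\theta_{\min},1]^d$ by $O_d(\log^d(1/\sigma))$ boxes of the form

$$\theta_i=t_i(1+z_i/4),\qquad z\in[-1,1]^d,\qquad t_i\in[\theta_{\min},1].$$

On the polydisc of radius $2$,

$$\sum_i\theta_im^{(i)}(e)=(1+\zeta)\sum_it_im^{(i)}(e),\qquad|\zeta|\le1/2.$$

For an edge that is not rare, the logarithm of this expression is analytic and bounded by $O_d(\log(1/\sigma))$. Hence Assumption A1 holds with $b=2d$.

**(b)** Use one class, and call $e$ rare if $m_0(e)\le\sigma e^{-H}$. On the other edges, $\log m_0(e)+f_e$ is analytic and bounded by $2H+\log(1/\sigma)$. Cover the cube by $\lceil1/\lambda\rceil^d$ boxes of half-side $\lambda$ with centers in the cube, and rescale each box to $[-1,1]^d$. Hence Assumption A1 holds with $b=d$. □
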